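# SSOR-LIKE METHOD WITH VARIABLE PARAMETERS: SHARP BOUNDS AT FINITE ACCURACY FOR SEPARATED SPECTRA OF WEYL TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SSOR-like method for augmented systems when its parameters are prescribed separately for each sweep and its preconditioner carries a fixed, unknown relative error $e^{-b}$. Suppose that the reciprocal eigenvalues of the preconditioned Schur complement obey a two-dimensional Weyl law and a weak gap condition, and let $\kappa$ be the condition number. For $1\le L\le c\kappa$, the least number of sweeps that guarantees the error reduction $e^{-L}$ has order $\kappa^{1/3}L^{2/3}+L\sqrt{\kappa/b}$. The lower bound holds for every polynomial iteration with prescribed coefficients. For $1\ll b\ll\kappa$ we also find the leading constant of the optimal asymptotic rate. The upper bounds apply to the standard Stokes example, and they are sharp after a small perturbation of its preconditioner.

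AMS Mathematics Subject Classification: 65F10, 31A15, 41A10.

*Key words and phrases*: Augmented system, SSOR-like method, variable parameters, lower bound, Green function.

## 1. Introduction

Consider the augmented system

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix},\tag{1.1}$$

where $A\in R^{m\times m}$ is symmetric positive definite and $B\in R^{m\times n}$ has rank $n$. Let $Q$ be a symmetric positive definite approximation of $S=B^TA^{-1}B$. We write $\kappa$ for the ratio of the extreme eigenvalues of $Q^{-1}S$.

Many relaxation methods for (1.1) descend from the SOR-like method of Golub, Wu and Yuan [1]. Liang, Dai and Wang [2] introduced an SSOR-like method with parameters $\omega,\alpha$, and left the best choice of $\alpha$ open. The GSOR method of Bai, Parlett and Wang [3] attains the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and later methods with four or five constant parameters do not improve on it [4,5].

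This factor depends only on the ends of the spectrum. In the example of [2] the large eigenvalues are sparse, so one can try to remove them with variable parameters. In exact arithmetic this is the argument of Jennings [6] and of Axelsson and Lindskog [7] for conjugate gradients. Beckermann and Kuijlaars [8] give a potential-theoretic account for step numbers proportional to $n$.

Such removal is very sensitive to errors. Greenbaum [9] related rounding errors to polynomial approximation on tiny intervals around the eigenvalues, and Notay [10] analysed their effect on isolated eigenvalues. Musco, Musco and Sidford [11] constructed a spectrum for which this approximation problem requires a degree of order at least $\kappa^{1/5}$. We know of no matching bounds that show how the optimal degree depends on the width of the intervals.

In this paper we obtain such bounds for spectra of Weyl type, defined in (2.5), whose eigenvalues are not extremely close. At relative accuracy $e^{-b}$, and for $1\le L\le c\kappa$, the optimal number of sweeps for the reduction $e^{-L}$ has order

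$$\kappa^{1/3}L^{2/3}+L\sqrt{\kappa/b}.$$

The upper bound for $b=\infty$ is essentially that of [6,7]. Our contributions are the dependence on $b$, the matching lower bound, and the exact constant in the asymptotic rate for $1\ll b\ll\kappa$. In this range, prescribed variable parameters improve the GSOR rate by a factor of order $\sqrt b$ and no more.

Section 2 describes the method and the assumptions. Section 3 proves the bounds on the number of sweeps, and Section 4 determines the optimal convergence factor. Section 5 treats the example of [2].

## 2. The SSOR-like method with variable parameters

A *schedule* consists of a scale $\sigma>0$ and real pairs $(\omega_i,\alpha_i)$. Put $\beta_i=1-\alpha_i$. With the preconditioner $\sigma Q_i$, one sweep of [2] reads

$$\begin{aligned}x^{(i+1/2)}&=(1-\omega_i)x^{(i)}+\omega_iA^{-1}(p-By^{(i)}),\\ y^{(i+1)}&=y^{(i)}+\frac{\omega_i(2-\omega_i)}{\sigma(1-\omega_i\alpha_i)(1-\omega_i\beta_i)}Q_i^{-1}(B^Tx^{(i+1/2)}-q),\\ x^{(i+1)}&=(1-\omega_i)x^{(i+1/2)}+\omega_iA^{-1}(p-By^{(i+1)}).\end{aligned}\tag{2.1}$$

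The denominators are assumed nonzero. We start from $x^{(0)}=A^{-1}(p-By^{(0)})$ and measure $e_i=y^{(i)}-y^*$ in the $S$-norm. The matrices actually applied satisfy

$$e^{-\delta}Q\preceq Q_i\preceq e^{\delta}Q,\qquad \delta=e^{-b},\quad 1\le b\le\infty.\tag{2.2}$$

A schedule may depend on $A,B,Q,\delta$, but not on the $Q_i$ or on $e_0$. Unless stated otherwise, all $Q_i$ are equal.

Let $\mathcal R_k(\delta)$ be the least worst-case value of $\|e_k\|_S/\|e_0\|_S$ over all schedules. Let $k(L,b)$ be the least $k$ with $\mathcal R_k(\delta)\le e^{-L}$. Denote the eigenvalues of $S^{-1}Q$ by $\lambda_1\le\dots\le\lambda_n=N$, and put

$$I_j=[e^{-\delta}\lambda_j,e^\delta\lambda_j],\qquad E_\delta=\bigcup_jI_j.$$

**Lemma 2.1.** *For any positive numbers $\zeta_0,\dots,\zeta_{k-1}$, some schedule gives $e_{i+1}=(I-\zeta_iQ_i^{-1}S)e_i$. Moreover,*

$$\mathcal R_k(\delta)=\min_{\deg P\le k,\ P(0)=1}\ \max_{z\in E_\delta}|P(1/z)|.\tag{2.3}$$

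*Proof.* For the first claim take $\omega_i=1$, $\sigma\ge4/\min\zeta_i$, and $\alpha_i\in(0,1)$ with $\alpha_i\beta_i=1/(\sigma\zeta_i)$.

For any schedule, induction in (2.1) gives $e_i=P_i(Q_0^{-1}S)e_0$ and $x^{(i)}-x^*=-A^{-1}B\tilde P_i(Q_0^{-1}S)e_0$. Here $P_i,\tilde P_i$ have degree at most $i$, and $P_i(0)=1$. By the Courant–Fischer theorem the eigenvalues of $S^{-1}Q_0$ lie in $E_\delta$, and scalar multiples of $Q$ produce every point of $E_\delta$. The worst-case reduction is therefore $\max_{E_\delta}|P_k(1/z)|$.

Finally, any $P$ in (2.3) is a product of $k$ factors $1-\zeta\mu$ with complex $\zeta$. Projecting each $\zeta$ onto the convex hull of $E_\delta$ does not increase $|1-\zeta/z|$ on $E_\delta$. So positive $\zeta$ suffice. □

We use standard potential theory [12,13]. Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Its Green function with pole at infinity is $g_E(z)=\int\log|z-t|\,d\nu(t)+\text{const}$, where $\nu$ is a probability measure on $E$. It vanishes on $E$, is positive elsewhere, and decreases when $E$ grows. The Bernstein–Walsh inequality and the symmetry of Green functions give

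$$|P(0)|\le e^{kg_E(0)}\max_{z\in E}|P(1/z)|,\qquad\deg P\le k.\tag{2.4}$$

This is asymptotically sharp after taking $k$th roots [14]. Hence, for $\delta>0$, the optimal convergence factor is

$$\lim_{k\to\infty}\mathcal R_k(\delta)^{1/k}=e^{-\Gamma},\qquad\Gamma=g_{E_\delta}(0).$$

**Remark 2.1.** For constant parameters, equation (3.2) of [2] has the form $z^2-(1+\gamma-\tau\mu)z+\gamma=0$, where $\gamma=(1-\omega)^2$ and $\mu$ is an eigenvalue of $Q^{-1}S$. If all roots have modulus at most $r\in(0,1)$, then $\gamma\le r^2$ and $(1-r)(1-\gamma/r)\le\tau\mu\le(1+r)(1+\gamma/r)$. Thus $r\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for every $\alpha$.

Scaling $Q$ does not change $\mathcal R_k$. We say that the spectrum is of *Weyl type* with constant $C_0\ge1$ if, after such a scaling and with $\lambda_0=0$,

$$\lambda_j\ge\frac j{C_0},\qquad|\lambda_j-\lambda_i-(j-i)|\le C_0\Big(j^{3/4}+\frac{(j-i)j}n\Big),\qquad0\le i<j\le n.\tag{2.5}$$

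Then $\lambda_j\le3C_0j$, so $N$, $n$ and $\kappa$ have the same order. Below, $c,C$ and their indexed versions are positive constants depending only on $C_0$. The sharp lower bounds also use the gap condition

$$\lambda_{j+1}-\lambda_j\ge e^{-\ell}\quad(1\le j<n),\qquad\ell\ge1.\tag{2.6}$$

**Lemma 2.2.** *Assume (2.5), and let $x\ge1$.*

*(1) If $D=C_1x^{3/4}$, every interval $(t-D,t]\subset(0,\min\{2x,N\}]$ contains at least $c_1D$ eigenvalues.*

*(2) If $x\le cN$, every subinterval of $(0,x]$ of length $D$ contains at most $C(D+x^{3/4})$ eigenvalues.*

*(3) For $0<\eta\le1/e$ there is a matrix $Q_\eta$, with $(1-\eta)Q\preceq Q_\eta\preceq(1+C_0\eta)Q$, for which the eigenvalues are $(1-\eta)\lambda_j+\eta j$. They satisfy (2.5), and (2.6) with $\ell=\log(1/\eta)$.*

*Proof.* For (1), let $i$ be the last index with $\lambda_i\le t-D$ and $j$ the first with $\lambda_j\ge t$. Then $j\le2C_0x+1$ and $D\le2C_0(j-i)+C_0j^{3/4}$. The interval contains at least $j-i-1$ eigenvalues, which proves the claim for large $C_1$.

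For (2), two eigenvalues $\lambda_i,\lambda_j$ in the interval have $C_0j/n\le1/2$. Hence $(j-i)/2\le D+C_0j^{3/4}$.

For (3), write $Q=S^{1/2}V\operatorname{diag}(\lambda_j)V^TS^{1/2}$ with $V$ orthogonal, and replace the diagonal entries. Condition (2.5) is convex in $(\lambda_j)$ and holds for $\lambda_j=j$. □

## 3. The convergence analysis of iterative method (2.1)

Throughout this section,

$$1\le L\le cN,\qquad J=\min\{b,\ N^{1/3}L^{2/3}\}.$$

Thus $L\sqrt{N/J}=\max\{L\sqrt{N/b},\,N^{1/3}L^{2/3}\}\ge J$.

The first lemma uses the recursive ordering of Chebyshev parameters due to Lebedev and Finogenov [15]. Sharper estimates are in [16].

**Lemma 3.1.** *Let $0<u\le v/4$, $d=2^r\ge2$ and $R=(\sqrt v+\sqrt u)/(\sqrt v-\sqrt u)$. Put $\Phi(\mu)=1$ on $[u,v]$ and $\Phi(\mu)=6\mu/v$ for $\mu>v$. There is a list of $d$ factors $1-\zeta\mu$, with $1/\zeta\in[u,v]$, such that for $\mu\ge u$:*

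*(1) the full product has modulus at most $2(\Phi/R)^d$;*

*(2) any product of $l$ consecutive factors has modulus at most $d^8(\Phi/R)^l$.*

*Proof.* Let $\xi=(v+u-2\mu)/(v-u)$, and let $T_l$ be the Chebyshev polynomials. Split $2T_d(\xi)$ recursively by

$$2T_{2l}-2\cos\phi=(2T_l-2\cos\tfrac\phi2)(2T_l+2\cos\tfrac\phi2).$$

Each dyadic block of $l$ linear factors has modulus at most $4\Phi^l$ for $\mu\ge u$, and at most $4R^l$ at $\mu=0$. The full product has modulus at most $2\Phi^d$ for $\mu\ge u$, and is at least $R^d$ at zero.

A run of $l$ consecutive factors is a union of at most $2r$ dyadic blocks, and so is its complement. Its modulus is therefore at most $d^4\Phi^l$ for $\mu\ge u$, and at least $d^{-4}R^l$ at zero. Divide each factor by its value at zero. □

**Theorem 3.1.** *If $\lambda_j\ge j/C_0$ for all $j$, then $k(L,b)\le CL\sqrt{N/J}$. If also $b\ge C\log N$, the same schedule gives the reduction $e^{-L}$ when the $Q_i$ in (2.2) vary arbitrarily from sweep to sweep.*

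*Proof.* Put $a=J/(200C_0)$, and call $j$ an outlier if $\lambda_j<a$. For an outlier let $w_j=\lceil\log_2(a/\lambda_j)\rceil$. Counting the eigenvalues below $a,a/2,a/4,\dots$ gives $\sum w_j\le2C_0a$.

Choose powers of two $d_j\in[4C_0a/w_j,\,8C_0a/w_j]$. Then $\sum1/d_j\le1/2$. Proceeding in order of increasing $d_j$, we can therefore give the outliers pairwise disjoint residue classes modulo $d_j$. At the sweeps in the class of $j$, use the factor $1-\lambda_j\mu$.

Fill the other sweeps with the list of Lemma 3.1, and stop when it is exhausted. Take $u=1/(2N)$, $v=2/a$, and for $d$ the least power of two with $d\ge3L\sqrt{N/a}$. Then $R\le3$ and $R^{-d}\le e^{-3L}$. The number $k$ of sweeps satisfies $k-d\le k/2+C_0a$. Thus $k\le CL\sqrt{N/J}$, and also $k\ge d\ge d_j$.

Let $P$ be the product of all factors, and let $1/\mu\in I_j$. If $j$ is not an outlier, then $\mu\in[u,v]$ and each outlier factor has modulus at most one. So $|P(\mu)|\le2R^{-d}$.

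If $j$ is an outlier, then $\Phi(\mu)$ and all outlier factors are bounded by $9^{w_j}$. The factor of $j$ itself is bounded by $2\delta\le e^{-b/4}$, and it occurs at least $k/(2d_j)\ge kw_j/(16C_0a)$ times. Hence

$$|P(\mu)|\le2R^{-d}\exp\Big(kw_j\Big(\log9-\frac b{64C_0a}\Big)\Big)\le2R^{-d}.$$

This proves the first claim.

For the second claim we may assume $b<\infty$. Let $H=S^{1/2}Q^{-1}S^{1/2}$, so that $\|H\|\le C_0$. A run of consecutive sweeps either contains the factor of a given outlier $j$ or is shorter than $d_j$. So a run with $l$ Chebyshev factors, evaluated at $H$, has norm at most $ZR^{-l}$, where

$$Z=d^89^{8C_0a}\le d^8e^{b/10}.$$

Replacing $Q$ by $Q_i$ changes a factor by at most $\Delta=4C_0N\delta$ in norm. Expand the perturbed product in these changes. A term with $s\ge1$ changes contains $s+1$ runs, with at least $d-s$ Chebyshev factors in total. The norm of the product is therefore at most

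$$2R^{-d}+ZR^{-d}\big((1+3Z\Delta)^k-1\big).$$

Since $d\le k\le CN^{3/2}$, the condition $b\ge C\log N$ gives $6kZ^2\Delta\le1$. The norm is then at most $3R^{-d}\le e^{-L}$. □

For the lower bound we show that, beyond a certain point, the small intervals act like one full interval. The argument is in the spirit of Benedicks [17]. Put

$$\psi(x)=b/x+x^{-1/4}(\ell+\log x).$$

The function $x\psi(x)$ increases, and $\psi(x)\le C\psi(a)(a/x)^{1/8}$ for $x\ge a\ge3$.

**Lemma 3.2.** *Assume (2.5), (2.6) and $b<\infty$. Let $3\le a\le N/4$ and $\psi(a)\le c_2$, with $c_2$ sufficiently small. Let $E$ be a set as in (2.4) that contains $I_j$ whenever $\lambda_j\ge a/4$. Then*

$$g_E(0)\le6\sqrt{a/N},\tag{3.1}$$

$$g_E(0)-g_{E\cup[a,N]}(0)\le C\big(\psi(a)+\psi(N)^{1/3}\big)\sqrt{a/N}.\tag{3.2}$$

*Proof.* Write $g=g_E$. Fix $x_0\in[a,N)$, and put $D=C_1x_0^{3/4}$ and $r=\min\{x_0/2,N-x_0\}$. A small $c_2$ forces $a$ to be large, so $1\le D\le x_0/4$.

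*Step 1: a boundary inequality.* Let $|x-x_0|\le r$. By Lemma 2.2, the interval $(x-D,x]$ contains at least $c_1D$ eigenvalues. The intervals of length $\min\{\delta,e^{-\ell}\}$ centred at them lie in $E$. Let $\chi$ be normalized Lebesgue measure on their union.

At most four of these intervals come within $e^{-\ell}$ of a given real $t$. It follows that

$$\frac12\int\log\Big(1+\frac{D^2}{(s-t)^2}\Big)d\chi(s)\le C\Big(\frac bD+\ell+\log x_0\Big)\frac{D^2}{D^2+(x-t)^2}.$$

Indeed, for $|x-t|\le4D$ those four intervals contribute at most $C(b+\ell+\log D)/D$, and the others at most $1+\ell+\log D$. For $|x-t|>4D$ use $\log(1+v)\le v$.

Integrate against $d\nu(t)$. The left side becomes the mean of $g(s+iD)-g(s)=g(s+iD)$. By Harnack's inequality in the upper half-plane, this mean is at least $c\,g(x+iD)$. With $\partial_y$ the vertical derivative, we obtain

$$g(x+iD)\le\Lambda\,\partial_yg(x+iD),\qquad\Lambda=Cx_0\psi(x_0).\tag{3.3}$$

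*Step 2: a local estimate.* On the rectangle $|x-x_0|\le r$, $0\le y\le r$, let $U(x,y)=g(x+i(y+D))$. Since $\nu$ is carried by $(0,\infty)$, we have $g(z)\le g(-|z|)$. Hence $U\le U_0:=g(-2x_0)$. The harmonic function

$$V(x,y)=U_0\Big(\frac{2(y+\Lambda)}r+\frac{(x-x_0)^2-y^2}{r^2}\Big)$$

is at least $U_0$ on the top and on both sides. On the bottom, (3.3) gives $U-V\le\Lambda\partial_y(U-V)$, which excludes a positive maximum of $U-V$ there. So $U\le V$. Since $g(x_0)\le U(x_0,0)$, we get $g(x_0)\le\min\{1,2\Lambda/r\}U_0$. Thus, for $a\le t<N$,

$$g(t)\le C\Big[\psi(t)+\mathbf 1_{t>N/2}\Big(\frac{N\psi(N)}{N-t}\Big)^{1/3}\Big]g(-2t).\tag{3.4}$$

*Step 3: the global estimate.* Let $I=[a,N]$, and let $h$ be the bounded harmonic function off $I$ that equals $g$ on $I$. For $0\le x\le2N$,

$$h(-x)=\int_a^N\frac{\sqrt{(a+x)(N+x)}\ g(t)\,dt}{\pi(t+x)\sqrt{(t-a)(N-t)}},\qquad g_I(-x)=2\operatorname{arsinh}\sqrt{\frac{a+x}{N-a}}\le3\sqrt{\frac{a+x}N}.$$

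Let $\Theta$ be the maximum of $g(-x)/\sqrt{a+x}$ on $[0,2N]$. Insert (3.4) and $g(-2t)\le\Theta\sqrt{3t}$, and split the integral at $N/2$. The decay of $\psi$ gives

$$h(-x)\le C\Theta\sqrt{a+x}\,\big(\psi(a)+\psi(N)^{1/3}\big).\tag{3.5}$$

As $g$ is subharmonic, $g\le g_I+h$. For small $c_2$ this yields $\Theta\le3/\sqrt N+\Theta/2$, and (3.1) follows. The maximum principle also gives $g-g_{E\cup I}\le h$, so (3.5) proves (3.2). □

**Theorem 3.2.** *Assume (2.5), and (2.6) with $\ell^4\le J$. If $P(0)=1$ and $|P(1/z)|\le e^{-L}$ on $E_\delta$, then $\deg P\ge cL\sqrt{N/J}$. Consequently*

$$c\big(N^{1/3}L^{2/3}+L\sqrt{N/b}\big)\le k(L,b)\le C\big(N^{1/3}L^{2/3}+L\sqrt{N/b}\big).$$

*Proof.* Let $k=\deg P$. If $J=b$, apply (2.4) and (3.1) with $a=Cb$. Here and below, the requirement $a\le N/4$ follows from $L\le cN$.

Now let $J=N^{1/3}L^{2/3}$, so that $L\sqrt{N/J}=J$. We may assume $k\le J$. Put $a=C_2J$ and $D=C_1a^{3/4}$. Take $w=\lfloor a/(2D)\rfloor$ consecutive intervals of length $D$ in $(a/2,a]$, and choose $s=\lceil c_1D\rceil$ eigenvalues in each. For large $C_2$ we have $k<ws\le Ca$.

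Interpolate $P$ at the reciprocals of the chosen eigenvalues. On $[0,8/a]$ each Lagrange polynomial is bounded by

$$\prod_{i\ne j}\frac{8a}{|\lambda_i-\lambda_j|}\le(8ae^\ell)^{3s}\prod_{r=1}^w\Big(\frac{8a}{rD}\Big)^{2s}\le e^{Ca}.$$

The first factor accounts for the interval of $\lambda_j$ and its two neighbours. The last inequality uses $\ell\le a^{1/4}$ and $w!\ge(w/e)^w$.

Thus $|P|\le e^{Ca-L}$ on $[0,8/a]$, and Markov's inequality gives $|P'|\le ak^2e^{Ca-L}$ there. Take $\delta'=e^{-C_3J}$ with $C_3$ large. Then $|P(1/z)|\le2e^{-L}$ on the union $E$ of the intervals $[e^{-\delta'}\lambda_j,e^{\delta'}\lambda_j]$ with $\lambda_j\ge a/4$.

Apply Lemma 3.2 to $E$, with $\delta'$ in place of $\delta$ and a larger multiple of $J$ in place of $a$. By (2.4), $L-\log2\le Ck\sqrt{J/N}$. The last assertion follows from Lemma 2.1 and Theorem 3.1. □

Without the gap condition a weaker bound remains.

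**Corollary 1.** *If (2.5) holds and $b^4\le cN$, then $\Gamma\le Cb^2/\sqrt N$ and $k(L,b)\ge cL\sqrt N/b^2$.*

*Proof.* Take $\eta=\delta/(4C_0)$ in Lemma 2.2(3). The intervals for $Q_\eta$ at accuracy $\delta/2$ lie in $E_\delta$. Apply Lemma 3.2 to $Q_\eta$ with $a=Cb^4$, and then (2.4). □

**Remark 3.1.** Theorem 3.2 needs some separation. The spectrum $\lambda_j=\lceil\sqrt j\,\rceil^2$ satisfies (2.5), but has at most $\sqrt a$ distinct values below $a$. Removing those below $L\sqrt N$ gives $k(L,\infty)\le CN^{1/4}L^{1/2}$.

**Remark 3.2.** For each $k$ there is an initial error for which conjugate gradients attain exactly the value (2.3) with $\delta=0$ [18]. So for $b=\infty$ the lower bound also covers adaptively chosen parameters.

## 4. The optimal convergence factor

Many tiny intervals act together as a partly absorbing boundary, as in the theory of perforated domains [19]. This leads to an integral equation with the kernel

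$$K(s,t)=\log\frac{(\sqrt s+\sqrt t)^2}{|s-t|},\qquad s,t>0.$$

It is the Green kernel of $\mathbb C\setminus(-\infty,0]$, so it is nonnegative and positive semidefinite [13]. The map $s\mapsto K(s,\cdot)$ is continuous into $L^2(0,X)$ for each $X>0$. Therefore

$$f_X(s)+\int_0^XK(s,t)f_X(t)\,dt=\sqrt s,\qquad0\le s\le X,\tag{4.1}$$

has a unique solution in $L^2(0,X)$, and this solution is continuous.

**Lemma 4.1.** *We have $f_X\ge0$, and $f_X(X)\to1/2$ along a sequence $X\to\infty$.*

*Proof.* Let $w_X(z)$ be $\operatorname{Re}\sqrt z$ minus the Green potential of $f_X$. It equals $f_X$ on $[0,X]$, vanishes on $(-\infty,0]$, and has nonnegative lower limit at infinity. It is superharmonic on the set where it is negative. By the minimum principle that set is empty.

Put $\mathcal E(X)=\int_0^Xf_X(s)\sqrt s\,ds$, and let $\mathcal K$ be the operator with kernel $K$ on $L^2(0,1)$. Scaling gives $f_X(Xs)=\sqrt X(I+X\mathcal K)^{-1}\sqrt s$. Hence $w_X(s)$ is jointly continuous in $X$ and $s$. For $X<Y$, equation (4.1) and the symmetry of $K$ give

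$$\mathcal E(Y)-\mathcal E(X)=\int_X^Yw_Xw_Y\,ds.$$

So $\mathcal E'(X)=f_X(X)^2$.

The Green potential of $\varrho(s)=1/(2\pi\sqrt{1-s})$ on $(0,1)$ is $\operatorname{Re}(\sqrt z-\sqrt{z-1})$, since both functions have the same Laplacian and boundary values. Thus $\mathcal K\varrho=\sqrt s$ on $(0,1)$. Also $\int_0^1\varrho\sqrt s\,ds=1/4$. Consequently

$$\begin{aligned}\frac{\mathcal E(X)}X&=\max_{\phi\in L^2}\Big(2\langle\phi,\sqrt s\rangle-\langle\mathcal K\phi,\phi\rangle-\frac{\|\phi\|^2}X\Big)\\&=\frac14-\min_{\phi\in L^2}\Big(\langle\mathcal K(\phi-\varrho),\phi-\varrho\rangle+\frac{\|\phi\|^2}X\Big).\end{aligned}$$

Taking truncations of $\varrho$ for $\phi$ shows that $\mathcal E(X)/X\to1/4$. The mean value theorem on $[X,2X]$ now gives the required sequence. □

**Theorem 4.1.** *Consider systems satisfying (2.5) with a common $C_0$, and let $b\to\infty$ and $b/N\to0$. Then $\Gamma\ge(1-o(1))\sqrt{b/N}$. If (2.6) also holds with $\ell^4=o(b)$, the optimal convergence factor is*

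$$e^{-\Gamma}=\exp\Big(-(1+o(1))\sqrt{b/N}\Big).$$

*Proof.* Fix $X$, and put $f=f_X$, $a=Xb$, $s(z)=X-z/b$ and $s_j=s(\lambda_j)$. Let $I=[a,N']$, where $N'=e^\delta N$ for the first claim and $N'=N$ for the second. For real $z,t<a$, the Green kernel of the complement of $I$ is

$$G_I(z,t)=\log\Big|\frac{\phi(z)+\phi(t)}{\phi(z)-\phi(t)}\Big|,\qquad\phi(z)=\sqrt{\frac{a-z}{N'-z}}.$$

Hence, uniformly on $[0,a)$,

$$G_I(z,t)=K(s(z),s(t))+o(1),\qquad\tfrac12\sqrt{N/b}\;g_I(z)=\sqrt{s(z)}+o(1).$$

Let $\mathcal J=\{j\ge1:\lambda_j\le a-1\}$, and let $\chi_j$ be normalized Lebesgue measure on $I_j$. Define

$$v(z)=\frac12\sqrt{\frac Nb}\,g_I(z)-\frac1b\sum_{j\in\mathcal J}f(s_j)\int G_I(z,t)\,d\chi_j(t).$$

This function vanishes on $I$ and is harmonic off $F=I\cup\bigcup_{\mathcal J}I_j$.

By (2.5), $\lambda_j=j+o(b)$ uniformly for $j=O(b)$. So the measure with mass $1/b$ at each $s_j$, $j\in\mathcal J$, tends to Lebesgue measure on $[0,X]$. To handle the singularity of $K$, use the continuous kernels

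$$K_\tau(s,t)=\log\frac{(\sqrt s+\sqrt t)^2+\tau}{|s-t|+\tau},\qquad0\le K-K_\tau\le\log\Big(1+\frac\tau{|s-t|}\Big).$$

For fixed $\tau>0$, the sums with $K_\tau$ converge uniformly to the corresponding integrals. As $\tau\to0$, these integrals converge uniformly to those with $K$.

At $z=0$, the inequality $\lambda_j\ge j/C_0$ bounds the contribution of $K-K_\tau$ by $\|f\|_\infty\int_0^{C_0X}\log(1+2C_0\tau/t)\,dt$. This tends to zero with $\tau$. By (4.1),

$$v(0)=f(X)+o(1).\tag{4.2}$$

Let $z\in I_j$ with $j\in\mathcal J$. Then $\int G_I(z,t)\,d\chi_j(t)=b+O(\log b)$, so the $j$th term contributes $f(s_j)+o(1)$. Since $f\ge0$ and $K\ge K_\tau$, the other terms contribute at least $\int_0^XK(s_j,t)f(t)\,dt-o(1)$. By (4.1), $v\le o(1)$ uniformly on $F$.

For $N'=e^\delta N$, the remaining points of $E_\delta$ lie in $[a-2,a]$, where again $v\le o(1)$. Apply the maximum principle to $v-\frac12\sqrt{N/b}\,g_{E_\delta\cup I}$. With (4.2) it gives

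$$\Gamma\ge g_{E_\delta\cup I}(0)\ge(2f_X(X)-o(1))\sqrt{b/N}.$$

Lemma 4.1 proves the first claim.

Now assume (2.6) with $\ell^4=o(b)$. The intervals $I_j$, $j\in\mathcal J$, are then much shorter than $e^{-\ell}$. On $I_j$, the contribution of $K-K_\tau$ from the terms $i\ne j$ is at most

$$\frac{\|f\|_\infty}b\sum_{i\ne j}\log\Big(1+\frac{2\tau b}{|\lambda_i-\lambda_j|}\Big)\le C_X\Big(\frac{\ell+\log b}{b^{1/4}}+\int_0^X\log\Big(1+\frac{2\tau}t\Big)dt\Big).$$

Here we grouped the eigenvalues into intervals of length $b^{3/4}$ and used Lemma 2.2(2). Letting $b\to\infty$ and then $\tau\to0$, we obtain $|v|=o(1)$ on $F$. The maximum principle gives $g_F(0)=(2f_X(X)+o(1))\sqrt{b/N}$.

Finally, $F\subset E_\delta\cup[a,N]$, $\psi(a)\to1/X$ and $\psi(N)\to0$. For large $X$, (3.2) yields

$$\Gamma\le\big(2f_X(X)+CX^{-1/2}+o(1)\big)\sqrt{b/N}.$$

Let $X\to\infty$ along the sequence of Lemma 4.1. □

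## 5. Example

The test problem of [2], taken from [20], is a Stokes problem on an $M\times M$ grid. The mesh size cancels in $S$ and $Q$, so we set it to one:

$$A=I_2\otimes(I\otimes T+T\otimes I),\qquad B=\begin{pmatrix}I\otimes F\\F\otimes I\end{pmatrix}.$$

Here $T=\operatorname{tridiag}(-1,2,-1)$ and $F=\operatorname{tridiag}(-1,1,0)$ have order $M$. Case II of [2] uses $B^T\operatorname{diag}(A)^{-1}B$, a multiple of $G=B^TB$. We scale it to $Q=M^2G/(4\pi)$.

**Lemma 5.1.** *This example satisfies (2.5) with an absolute constant, and $N=(2/\pi+o(1))M^2$.*

*Proof.* Put

$$A_0=\operatorname{diag}(I\otimes FF^T+F^TF\otimes I,\ I\otimes F^TF+FF^T\otimes I).$$

Then $A_0B=BG$, so $B^TA_0^{-1}B=I$. The matrix $A-A_0$ is diagonal and nonnegative. It has rank at most $4M$ and is supported on the outer layer of the grid. Since also $A\preceq8I$, we obtain

$$G/8\preceq S\preceq I,\qquad\operatorname{rank}(I-S)\le4M.\tag{5.1}$$

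In particular $N\le N_0:=2M^2/\pi$.

With $\theta_r=(2r-1)\pi/(2M+1)$, the unit eigenvectors and the eigenvalues of $G$ are

$$\phi_{ij}=\frac4{2M+1}\sin(i\theta_r)\sin(j\theta_s),\qquad\gamma=4\sin^2\frac{\theta_r}2+4\sin^2\frac{\theta_s}2,\qquad1\le r,s\le M.$$

Let $u=B\phi/\gamma$, so that $A_0u=B\phi$ and $u^TA_0u=1$. The quadratic form of $A_0$ is a sum of squared differences along grid edges. By the formula for $\phi$, these differences of $u$ are $O(1/M)$, also at the boundary. The entries of $u$ are $O(1/(M\sqrt\gamma))$.

Let $\chi=\max\{0,1-\sqrt\gamma\operatorname{dist}\}$, where dist is the grid distance to the outer layer. Then $\chi u$ has $O(M/\sqrt\gamma)$ nonzero differences, each $O(1/M)$. The vector $v=(1-\chi)u$ vanishes on the outer layer, so

$$\phi^TS\phi\ge2v^TB\phi-v^TAv=1-\|\chi u\|_{A_0}^2\ge1-\frac C{\sqrt{r^2+s^2}}.\tag{5.2}$$

Let $\mathcal N(x)$ and $\mathcal N_0(x)$ count the eigenvalues of $S^{-1}Q$ and of $Q$ in $(0,x]$. By (5.1), $\mathcal N\le\mathcal N_0\le Cx$, which gives the first part of (2.5). Counting lattice points gives $\mathcal N_0(x)=N_0W(x/N_0)+O(\sqrt x)$ for $x\le N_0$, where

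$$W(t)=\frac1{2\pi}\operatorname{area}\Big\{(\theta,\theta')\in[0,\pi]^2:\sin^2\frac\theta2+\sin^2\frac{\theta'}2\le2t\Big\}.$$

Taking the two sines as coordinates shows that $1\le W'(t)\le(1-2t)^{-1/2}$ for $t<1/2$. Also $W(t)+W(1-t)=\pi/2$.

For $x\ge N_0/4$, the rank bound gives $\mathcal N\ge\mathcal N_0-C\sqrt x$. For $1<x<N_0/4$, put $\epsilon=x^{-1/4}$ and consider the spectral subspace of $Q$ for $(0,(1-\epsilon)x]$. By (5.2), the compression of $I-S$ to it has trace at most $C\sqrt x$. So $y^TSy\ge(1-\epsilon)y^Ty$ on a subspace of it with codimension at most $C\sqrt x/\epsilon$. Hence $\mathcal N(x)\ge\mathcal N_0((1-\epsilon)x)-Cx^{3/4}$. The range $x\le1$ is trivial, and altogether

$$|\mathcal N(x)-N_0W(x/N_0)|\le Cx^{3/4},\qquad0\le x\le N_0.$$

The inverse $V=W^{-1}$ is 1-Lipschitz, with $|V'(t)-1|\le Ct$ almost everywhere. Therefore $\lambda_j=N_0V(j/N_0)+O(j^{3/4})$. This gives the rest of (2.5). Taking $j=n=M^2$ gives the formula for $N$. □

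By Remark 2.1, constant parameters have asymptotic rate $O(1/M)$ on this example. Sections 3 and 4 now give the following.

**Corollary 2.** *For this example, let $1\le L\le cM^2$.*

*(1) We have $k(L,b)\le C\big((ML)^{2/3}+ML/\sqrt b\big)$. If $b\to\infty$ and $b=o(M^2)$, then $\Gamma\ge(1-o(1))\sqrt{\pi b/2}\,/M$.*

*(2) If $b\le c\sqrt M$, then $k(L,b)\ge cML/b^2$.*

*(3) Replace $Q$ by the matrix $Q_\eta$ of Lemma 2.2, with $\eta=e^{-\ell}$. The first bound in (1) is sharp up to a constant if $\ell^4\le c\min\{b,(ML)^{2/3}\}$. The second is an asymptotic equality if $\ell\to\infty$ and $\ell^4=o(b)$.*

The first bound in (1) also holds for Case I of [2]. Indeed $2I\preceq\operatorname{tridiag}(A)\preceq6I$, so the hypothesis of Theorem 3.1 is preserved.

## 6. Conclusions

For separated spectra of Weyl type, we have found how far prescribed variable parameters can improve the SSOR-like method with a given preconditioner. The optimum is reached with $\omega=1$, a scaling of $Q$ and a variable $\alpha$. The schedule requires knowledge of the $O(J)$ largest eigenvalues of $Q^{-1}S$.

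For the Stokes example at a fixed tolerance, $O(M^{2/3})$ sweeps suffice with exact data. At any fixed finite accuracy, order $M$ sweeps remain necessary. We have not proved the gap condition for the unperturbed example, so there the gain over the GSOR rate is only located between the orders $\sqrt b$ and $b^2$, for $b\le c\sqrt M$.
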